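# How Many Linear Regions Can Survive Random Pruning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical ReLU networks with many linear regions rely on exact cancellations, which pruning destroys. We ask how many regions any network can retain if each weight is kept independently with a constant probability $p\in(0,1)$, the biases are kept, and nothing is retuned. For one input, large width $n$, and every depth $L\ge2$, we prove that the largest expected number is $n^L/(\log n)^{L-2}$ up to a constant factor per layer. Hence, nearly all of the maximum $(n+1)^L$ can survive, but a logarithmic loss in each layer beyond the second is unavoidable. For any fixed number $d$ of inputs, the total loss from $n^{dL}$ lies between $(\log n)^{\lfloor L/3\rfloor}$ and $(\log n)^{d(L-2)}$, again up to a constant factor per layer. The logarithmic loss disappears if the parameters may be chosen after pruning. Our constructions use weights that span very many orders of magnitude.

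## 1 Introduction

A neural network may be expressive, and it may be tolerant of missing connections. Each property has a familiar explanation, but the two explanations pull in opposite directions. Expressiveness is usually demonstrated with weights that cancel one another exactly, whereas tolerance is usually attributed to no single weight being important.

On the side of expressiveness, a standard measure is the number of linear regions. A network with $d$ inputs and $L$ layers of $n$ Rectified Linear Units (ReLUs) has $O(n^{dL})$ of them [13]. For fixed $d$ and $L$, that order is reached by composing sawtooth functions [1,10,16]. With one input and $n\ge3$, the maximum is exactly $(n+1)^L$ [15]. Hanin and Rolnick [6,7] show that randomly initialized networks have far fewer regions, and they observe that a small perturbation of a sawtooth network erases most of its regions. Later work has enforced exponentially many regions through a special parameterization [9] and studied large deviations of their growth in a random model [12].

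On the side of missing connections, the basic model keeps each weight independently with probability $p$, as in DropConnect [17]. Devlin and Sanders [4] study when any path through the network survives. Gadhikar et al. [5] show that a randomly pruned network can represent a target network if it is wider by a logarithmic factor, provided that the weights are chosen after the pruning.

Cai et al. [2] brought the two sides together. They bound the expected number of linear regions under random pruning through the ranks of the pruned weight matrices, and they use that bound to decide how much to prune from each layer. However, a wide matrix keeps a large rank at any constant density. For fixed $d$, $L$, and $p$, their bound thus has the same order $n^{dL}$ as without pruning, and it comes with no matching construction. The fragility of the known constructions would instead suggest that very little survives.

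That leaves a basic question open: **how many linear regions can a network still have after it is randomly pruned?** Our contributions are the following:

1. We construct networks that keep at least $(cnp^2/(d\log (nL)))^{dL}$ regions with high probability, for an absolute constant $c>0$. They keep them even if every remaining parameter is then multiplied by its own factor between $1/2$ and $2$ (Section 3).
2. For one input, constant $p\in(0,1)$, and large $n$, we determine the largest expected number of surviving regions at every depth $L\ge2$. It is $n^L/(\log n)^{L-2}$, up to a constant factor per layer. This is our main result, and it also gives the dependence on $p$ as $p\to1$ (Section 4).
3. We show that a logarithmic loss is unavoidable for every fixed number of inputs. For fixed $d$, fixed $L\ge3$, and $p$ bounded away from zero, the order $n^{dL}$ can be retained if and only if $1-p\le n^{-\Omega(1)}$ (Section 5).
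4. We show that choosing the parameters after pruning restores the order $n^{dL}$ for fixed $d$, $L$, and $p$. The bound of [2] therefore has the right order with such idealized fine-tuning, but not without it once $L\ge3$ (Section 6).

To our knowledge, neither the lower nor the upper bounds for weights fixed before pruning were known. The upper bounds hold for arbitrary parameters. The lower bounds concern designed networks, and they make no claim about the outcome of training.

## 2 Notation

We consider networks with $d$ inputs, which form layer $0$, followed by $L$ layers of $n$ neurons. A neuron $v$ has preactivation and output
$$g_v=b_v+\sum_u \xi_{vu}w_{vu}h_u,\qquad h_v=\max\{0,g_v\},$$
where $u$ ranges over the previous layer. The *mask* variables $\xi_{vu}$ are independent. Each equals $1$ with probability $p$ and $0$ with probability $q=1-p$. Biases are not pruned.

A neuron is *active* when $g_v>0$. The inputs that share a set of active neurons form a convex set, which we call a *linear region* if it has nonempty interior. Let $R$ be the number of linear regions after pruning. We study
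$$M_d(n,L,p)=\sup_{w,b}\ \mathbb E\,R,$$
and we express its value in terms of
$$\lambda=1+\frac{\log n}{\log(1/q)},$$
with $\lambda=1$ if $p=1$. Note that $\lambda=\Theta(\log n)$ for constant $p\in(0,1)$.

Theorems 1 and 4 have explicit hypotheses. Everywhere else, we fix $d$ and some $p_0>0$, and we assume that $p\ge p_0$ and that $n$ is large enough in terms of $d$ and $p_0$. The positive constants $c$ and $C$ depend only on $d$ and $p_0$, and they may change from line to line. In particular, they do not depend on $L$.

We use four standard facts.

- **Chernoff's bound.** A sum of independent indicators with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.
- **Harris's inequality [8].** Increasing events in the mask are positively correlated.
- **The arrangement bound [18].** Any $k$ hyperplanes divide $\mathbb R^d$ into at most $\sum_{j\le d}\binom kj$ cells.
- **The Kolmogorov–Rogozin inequality [14].** If at least $Q$ of the numbers $a_u$ have $|a_u|\ge a>0$, then for all $b\in\mathbb R$ and $t\ge1$,
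$$\mathbb P\Big(\Big|b+\sum_u\xi_{vu}a_u\Big|\le ta\Big)\le \frac{Ct}{\sqrt{Q\min\{p,q\}}}.\tag{1}$$

## 3 The Linear Regions That Survive Pruning

Pruning changes a signed sum unpredictably, but it changes a sum of nonnegative terms by a bounded factor as long as one large term remains. We thus build a sawtooth function on a logarithmic scale, where such factors are harmless. We describe its building blocks for a single input $x$.

**(i) The Groups:** We divide the neurons of each layer into groups numbered $0,1,2,\dots$, and we disconnect and ignore any neurons left over. The neurons in odd groups are *excitatory*, and those in even groups are *inhibitory*. In layer $0$, we regard $x\ge0$ as an excitatory neuron and the constant $1$ as an inhibitory neuron. The connections from the latter are the biases of layer $1$, so they are never pruned. All other biases are zero.

**(ii) The Weights:** Given $\Gamma\ge1$, let
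$$K=2n\Gamma^3,\qquad \tau=K^4,\qquad B=K\tau^n.$$
A neuron in group $i$ has weight $B^i$ from each excitatory neuron of the previous layer and weight $-B^i\tau^i$ from each inhibitory one. Suppose that we prune the network and multiply each parameter by a factor in $[1/\Gamma,\Gamma]$. Then a neuron $v$ in group $i$ has
$$g_v=B^i(P_v-\tau^iN_v),$$
where $P_v$ and $N_v$ are the sums of its remaining excitatory and inhibitory inputs, weighted by those factors. Letting terms of alternating sign dominate in turn is the classical way to show that Descartes' rule of signs is sharp. Here we make that effect repeat across layers.

**(iii) The Sweeps:** Let $P$ and $N$ be the largest excitatory and inhibitory outputs of layer $l-1$, and let $\rho=P/N$. A closed interval $J$ of inputs is a *sweep for layer $l$* if:

- throughout $J$, we have $N>0$ and $N_v\ge N/K$ for every neuron $v$ of layer $l$; and
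- $\rho$ takes every value in $[1,\tau^n]$ on $J$.

For example, $[1,\tau^n]$ is a sweep for layer $1$.

We always have $P_v\le n\Gamma P$ and $N_v\le n\Gamma N$. If $v$ remains connected to an excitatory neuron that attains $P$ at the current input, we say that $v$ is *driven*, and then $P_v\ge P/\Gamma$. Since $\sqrt\tau=K^2$, the following hold on a sweep for every $v$ in group $i$:
$$h_v\le n\Gamma B^iP;\tag{2}$$
$$g_v<0\quad\text{if }\rho\le\tau^{i-1/2};\tag{3}$$
$$h_v\ge B^iP/(2\Gamma)\quad\text{if }\rho\ge\tau^{i+1/2}\text{ and }v\text{ is driven}.\tag{4}$$

For each even $i$ such that group $i+1$ exists, we choose a closed interval $J_i\subseteq J$ on which $\rho$ stays in $[\tau^{i+1/2},\tau^{i+3/2}]$ and takes these two values at the ends.**(iv) The Redundancy:** As in von Neumann's reliable circuits [11], each group serves as a bundle of interchangeable wires. We call layer $l$ *intact* if the following hold for every excitatory neuron $a$ of layer $l-1$ and every group of layer $l$:

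- some connection from $a$ to the group survives; and
- if the group is inhibitory and $l<L$, then for each neuron $z$ of layer $l+1$ some path from $a$ through the group to $z$ survives.

With groups of size $t$, a layer fails to be intact with probability at most $n^3(1-p^2)^t$.

**Lemma 1.** *Let layer $l$ be intact and let $J$ be a sweep for it. Throughout $J_i$, the highest group of layer $l$ with an active neuron is $i$ or $i+1$. If $l<L$, then $J_i$ is a sweep for layer $l+1$.*

*Proof.* Every group contains a driven neuron at each point of $J_i$. The first claim thus follows from (3) and (4).

Let $P'$ and $N'$ be the largest excitatory and inhibitory outputs of layer $l$. By (2)–(4), on $J_i$ we have
$$B^iP/(2\Gamma)\le N'\le n\Gamma B^iP.$$
At each point, every neuron $z$ of layer $l+1$ is connected to a driven neuron of group $i$. Hence, $N_z\ge B^iP/(2\Gamma^2)\ge N'/K$.

Where $\rho=\tau^{i+1/2}$, group $i+1$ is inactive, so $P'/N'\le2n\Gamma^2/B\le1$. Where $\rho=\tau^{i+3/2}$, inequality (4) applies to group $i+1$, so $P'/N'\ge B/(2n\Gamma^2)\ge\tau^n$. Continuity supplies the values in between. ∎

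**Theorem 1.** *Let $d,L,t\ge1$ and $n\ge2dt$ be integers, and let $\Gamma\ge1$. There is a network such that, for every density $p$, with probability at least $1-Ln^3(1-p^2)^t$,*
$$R\ge\Big\lfloor\frac n{2dt}\Big\rfloor^{dL}.$$
*On the same event, this bound holds simultaneously for all ways of multiplying the parameters by individual factors in $[1/\Gamma,\Gamma]$.*

*Proof.* Let $m=\lfloor n/(2dt)\rfloor$. We give each input its own copy of the construction, with $2m$ groups of size $t$ per layer and zero weights between copies. A union bound shows that every layer of every copy is intact with the stated probability.

In one copy, applying Lemma 1 repeatedly gives a nondegenerate interval for each of the $m^L$ sequences of even indices. The active neurons at any point of that interval determine the sequence. Each copy thus has at least $m^L$ regions, and these numbers multiply across the copies. ∎

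With $t=\lceil4\log(nL)/p^2\rceil$, the probability is at least $1-1/n$. With $p=t=1$, we find that $\lfloor n/(2d)\rfloor^{dL}$ regions can withstand relative errors of any prescribed size that preserve signs.

Redundancy only serves to protect later layers, so we can drop it from the last two.

**Proposition 1.** *For every $L\ge2$, we have $M_d(n,L,p)\ge(cn)^{dL}/\lambda^{d(L-2)}$.*

*Proof.* Disjoint copies have independent masks, so it suffices to treat $d=1$. We take $\Gamma=1$.

In layers $1,\dots,L-2$, we use groups of the smallest size $t$ with $n^3(1-p^2)^t\le1/2$. Then $t\le C\lambda$, because $\log(1-p^2)/\log(1-p)$ is bounded below by a positive constant on $[p_0,1)$. In layer $L-1$, we use $n$ groups of one neuron each, with outputs $h_0,\dots,h_{n-1}$. Each neuron of layer $L$ has weight $(-1)^i$ from $h_i$.

By Harris's inequality, layers $1,\dots,L-2$ are all intact with probability at least $2^{-(L-2)}$. In that case, Lemma 1 gives $\lfloor n/(2t)\rfloor^{L-2}$ disjoint sweeps for layer $L-1$. Each contains $\lfloor n/2\rfloor$ disjoint intervals $J_i$. Neither this event nor these intervals depend on the excitatory connections into layer $L-1$ or on the connections into layer $L$.

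Fix such an interval $J_i$ and a neuron $v$ of layer $L$. With conditional probability at least $p^4$, all of the following hold:

- neuron $i$ is driven at the end where $\rho=\tau^{i+1/2}$;
- neuron $i+1$ is driven at the other end; and
- both remain connected to $v$.

By (2)–(4), $h_i$ then exceeds the sum of all other outputs of its layer at the first end, and $h_{i+1}$ does so at the second. Hence, $g_v$ has strictly opposite signs at the two ends.

Finally, we give layer $L$ small biases that preserve these finitely many strict signs for all masks. For almost every such choice, no two neurons of layer $L$ vanish at the same input. Indeed, each pair of preactivations traces a polygonal curve, which has measure zero in the plane. Each sign change then yields a distinct endpoint of a linear region, and so
$$\mathbb E\,R\ge\frac12\,2^{-(L-2)}\Big\lfloor\frac n{2t}\Big\rfloor^{L-2}\Big\lfloor\frac n2\Big\rfloor\,np^4.\qquad∎$$

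## 4 The Linear Regions That Pruning Must Destroy

In our construction, a neuron that loses its inhibition becomes active too early and overwhelms the neurons in lower groups. We now show that a version of this effect is present in every network. Throughout the lemmas of this section, we let
$$\delta=\tfrac1{13},\qquad G=\lceil n^\delta\rceil,\qquad Q=\lceil n^{11\delta}\rceil,$$
and we assume that $\min\{p,q\}\ge n^{-\delta}$.

**(i) The Kinks:** Let $J$ be a segment of inputs, with ends $x_0$ and $x_1$, on which the preactivations of some layer are affine. A neuron $u$ of that layer has a *kink* on $J$ if $g_u$ has strictly opposite signs at the two ends. The *position* of the kink is the zero of $g_u$, and its *side* is the index $e\in\{0,1\}$ with $g_u(x_e)>0$. A neuron is *steady* on $J$ if its preactivation is nonnegative on all of $J$.

**(ii) The Hidden Kinks:** Let $v$ be a neuron of the next layer. The *size* for $v$ of a kink of $u$ with side $e$ is $|w_{vu}|g_u(x_e)$. The kink is *hidden from $v$* if at least $Q$ steady neurons $u'$ satisfy
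$$|w_{vu'}|g_{u'}(x_e)\ge|w_{vu}|g_u(x_e).$$
Otherwise, it is *exposed to $v$*. These notions do not depend on the mask of $v$. We will see that hidden kinks rarely help $v$ to oscillate, because pruning its connections from the steady neurons creates too much noise.

**(iii) The Fragile Kinks:** For a neuron $v$ beyond the first layer, let $D$ be a set of its incoming connections with negative weights. Let $g_v^D\ge g_v$ be the preactivation when all connections in $D$ are also removed. Relative to $D$, a kink of $v$ on a segment is *fragile* if $g_v^D>0$ on the whole segment, and *firm* otherwise. We will see that fragile kinks are mostly hidden when $D$ is small, because many similar neurons do lose those connections and become steady.

We begin with what two zeros reveal about a preactivation.

**Lemma 2.** *Let $0\le y_0<y_1\le1$ and $f=\ell+\sum_uc_u\max\{0,g_u\}$, where $\ell$ and all $g_u$ are affine and each $g_u$ changes sign strictly between $y_0$ and $y_1$. For $e\in\{0,1\}$, let $\varepsilon_e=\sum_u|c_u|\max\{0,g_u(e)\}$. If $f(y_0)=f(y_1)=0$ and $f$ is positive somewhere in between, then some $e$ satisfies*
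$$\varepsilon_e>0\quad\text{and}\quad|\ell(e)|\le2\varepsilon_e.$$

*Proof.* A rectifier with $g_u(0)>0$ vanishes at $y_1$ and is at most $g_u(0)(y_1-y_0)/y_1$ at $y_0$. A rectifier with $g_u(1)>0$ vanishes at $y_0$ and is at most $g_u(1)(y_1-y_0)/(1-y_0)$ at $y_1$. Therefore,
$$|\ell(y_0)|\le\varepsilon_0\frac{y_1-y_0}{y_1},\qquad|\ell(y_1)|\le\varepsilon_1\frac{y_1-y_0}{1-y_0}.$$
Linear extrapolation gives
$$|\ell(0)|\le\varepsilon_0+\varepsilon_1\frac{y_0}{1-y_0},\qquad|\ell(1)|\le\varepsilon_1+\varepsilon_0\frac{1-y_1}{y_1}.$$

Since $f$ is not affine, $\varepsilon_0$ and $\varepsilon_1$ are not both zero. If one is zero, the other index has the required property. Otherwise, note that the two fractions in the last display have product less than $1$. Hence, we cannot have both $|\ell(0)|>2\varepsilon_0$ and $|\ell(1)|>2\varepsilon_1$. ∎

**Lemma 3.** *Fix the masks of layers $1,\dots,l$, a segment $J$ on which the preactivations of layer $l$ are affine, a neuron $v$ of layer $l+1$, and an integer $s\ge1$. Suppose that $E$ kinks of layer $l$ on $J$ are exposed to $v$. Cut $J$ into subsegments at the positions of all kinks of layer $l$.*

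*Each subsegment can be assigned a set $D$ of at most $s-1$ negative connections into $v$, not depending on the mask of layer $l+1$, so that the expected number of subsegments on which $v$ has a firm kink is at most*
$$2E/s+Cn^{1-\delta}.$$
*In particular, the expected number on which $v$ has any kink is at most $2E+Cn^{1-\delta}$.*

*Proof.* We identify $J$ with $[0,1]$ and order the kinks of layer $l$ by position, breaking ties arbitrarily. Cutting $J$ at every $s$-th exposed kink and at every $G$-th kink gives at most $1+E/s+n/G$ closed *windows*. The interior of each window contains at most $s-1$ exposed kinks and at most $G-1$ kinks in total. We call these its *local* kinks.

For all subsegments of a window, let $D$ consist of the negative connections into $v$ from neurons with a local exposed kink. We call the window *calm* if the points in it with $g_v^D\le0$ form an interval, possibly empty.

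A subsegment with a firm kink has a point with $g_v^D\le0$ and a point with $g_v^D\ge g_v>0$. A calm window thus contains at most two such subsegments. There are at most $n+1$ subsegments in total, so it remains to prove that each window fails to be calm with probability at most $Cn^{-\delta}$.

If a window is not calm, it contains a point $y$ with $g_v^D(y)>0$ lying between two points with $g_v^D\le0$. We may take $y$ not to be the position of a kink. For each local exposed kink that remains in $g_v^D$, replace the output $h_u$ by $g_u$ if $g_u(y)>0$, and by $0$ otherwise. These terms have nonnegative weights, so the resulting function $f$ satisfies $f\le g_v^D$ and $f(y)=g_v^D(y)$. Hence, $f$ has zeros $y_0<y<y_1$ in the window.

On $[y_0,y_1]$, the function $f$ has the form in Lemma 2. Its rectifiers are those with a hidden kink strictly between $y_0$ and $y_1$, and its affine part is
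$$\ell_A=b_v+\sum_{u\in A}\xi_{vu}w_{vu}g_u.$$
The set $A$ contains all neurons that are steady on $J$. It is determined by where $y_0$, $y$, and $y_1$ fall among the local kinks. Thus, $A$ belongs to a list of at most $G^3$ sets, and this list does not depend on the mask of $v$.

Let $a_e$ be the largest size of a local hidden kink with side $e$, or zero if there is none. By Lemma 2, some $e$ and some $A$ in the list satisfy
$$a_e>0\quad\text{and}\quad|\ell_A(e)|\le2Ga_e.$$
For fixed $e$ and $A$ with $a_e>0$, the definition of a hidden kink provides $Q$ coefficients in $\ell_A(e)$ of absolute value at least $a_e$. By (1) and a union bound, the window fails to be calm with probability at most
$$\frac{CG^4}{\sqrt{Qn^{-\delta}}}\le Cn^{-\delta}.$$

For the last claim, take $s=1$. Then every $D$ is empty and every kink is firm. ∎

**Lemma 4.** *Let $s\ge1$ satisfy $q^{s-1}\ge n^{-\delta}$. Fix the masks of layers $1,\dots,l$, where $l\ge1$, and a segment $I$ on which the outputs of layer $l$ are affine. For each neuron $v$ of layer $l+1$, fix a set $D_v$ of at most $s-1$ negative incoming connections.*

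*For every neuron $z$ of layer $l+2$, the expected number of fragile kinks of layer $l+1$ on $I$ that are exposed to $z$ is at most $Cn^{1-\delta}$. This remains true if we also fix the masks of some neurons of layer $l+1$ that have no kink on $I$.*

*Proof.* We treat each side $e$ separately, writing $x_e$ for that end of $I$. Let $v$ range over the neurons whose masks are still random. For $a\ge0$, consider the following events:

- $F_v(a)$: neuron $v$ has a fragile kink with side $e$ and size at least $a$ for $z$.
- $S_v(a)$: neuron $v$ is steady on $I$ and $|w_{zv}|g_v(x_e)\ge a$.

The event $F_v(a)$ implies that $g_v^{D_v}>0$ on $I$ and that $|w_{zv}|g_v^{D_v}(x_e)\ge a$. These two conditions are independent of the mask on $D_v$. If they hold and all of $D_v$ is pruned, then $S_v(a)$ holds. Hence,
$$\mathbb P(S_v(a))\ge n^{-\delta}\,\mathbb P(F_v(a)).\tag{5}$$

Let $\mu(a)=\sum_v\mathbb P(F_v(a))$. If $\mu(0)<2Qn^\delta$, we are done, since $Qn^\delta\le2n^{1-\delta}$. Otherwise, let $a^*$ be the largest value with $\mu(a^*)\ge2Qn^\delta$, which exists because there are finitely many masks. The expected number of fragile kinks with side $e$ and size greater than $a^*$ is then below $2Qn^\delta$.

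The events $S_v(a^*)$ are independent, and their probabilities sum to at least $2Q$ by (5). Except with probability $e^{-Q/4}$, at least $Q$ of them occur. In that case, every kink with side $e$ and size at most $a^*$ is hidden from $z$. The expected number of exposed fragile kinks with side $e$ is thus at most $2Qn^\delta+ne^{-Q/4}$. ∎

Together, the lemmas say that an exposed kink must usually be firm, and that each firm kink of a neuron requires about $s$ exposed kinks of the previous layer. This loses a factor $s$ at every step.

**Theorem 2.** *Fix $p_0>0$. For all sufficiently large $n$, all $p\in[p_0,1]$, and all $L\ge2$,*
$$\frac{(cn)^L}{\lambda^{L-2}}\le M_1(n,L,p)\le\frac{(Cn)^L}{\lambda^{L-2}}.$$
*The upper bound also holds for the expected number of regions of the restriction to any fixed line, in a network with any number of inputs.*

*Proof.* The lower bound is Proposition 1. If $q<n^{-\delta}$, then $\lambda\le14$ and the upper bound follows from $R\le(n+1)^L$. Otherwise, let
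$$s=1+\Big\lfloor\frac{\delta\log n}{\log(1/q)}\Big\rfloor.\tag{6}$$
Then $s\ge2$, $q^{s-1}\ge n^{-\delta}$, and $\delta\lambda/2\le s\le C\log n$.

Choose a segment of the line that meets the interior of every region for every mask, and call it the *piece of level $0$*. The pieces of level $l$ result from cutting each piece of level $l-1$ at the kinks of layer $l$. Let $T_l$ be the expected number of pieces of level $l$, so that $\mathbb E\,R\le T_L$.

For $1\le l<L$ and a neuron $v$ of layer $l+1$, count the kinks of layer $l$ that are exposed to $v$, over all pieces of level $l-1$. Let $E_l$ be the largest expectation of this count over $v$. We have $T_0=1$, $T_1\le n+1$, and $E_1\le n$.

Applying the last claim of Lemma 3 to each piece of level $l-1$ and each neuron of layer $l+1$ gives
$$T_{l+1}\le T_l+n\big(2E_l+Cn^{1-\delta}T_{l-1}\big).\tag{7}$$

To bound $E_{l+1}$, we use the sets $D$ that Lemma 3 provides for the value of $s$ in (6). They depend only on the first $l$ masks, so Lemma 4 applies to them on each piece of level $l$. Counting all firm kinks by Lemma 3 and the exposed fragile kinks by Lemma 4 gives
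$$E_{l+1}\le n\big(2E_l/s+Cn^{1-\delta}T_{l-1}\big)+Cn^{1-\delta}T_l.\tag{8}$$

Let $r=3n/s$. We claim that
$$E_l\le nr^{l-1},\qquad T_l\le9n^2r^{l-2}.$$
The initial values satisfy these bounds. Substituting them into (7) and (8) yields
$$\frac{T_{l+1}}{n^2r^{l-1}}\le2+\frac9r+Cs^2n^{-\delta},\qquad\frac{E_{l+1}}{nr^l}\le\frac23+Cs^3n^{-\delta}.$$
Since $s\le C\log n$, these are at most $9$ and $1$ for large $n$, regardless of $l$. By induction, $\mathbb E\,R\le9n^2(3n/s)^{L-2}$.

We used nothing about the first layer except that its preactivations are affine on the line, which proves the last claim. ∎

## 5 From Lines to Higher Dimensions

With more inputs, we replace the windows of Lemma 3 by a *cutting*. For any set of at most $n$ hyperplanes in $\mathbb R^d$ and any integer $1\le k\le n$, the space can be divided into at most $C(n/k)^d$ simplices, possibly unbounded, such that at most $k$ of the hyperplanes meet the interior of each [3]. The resulting bound does not match Proposition 1, but it still loses a logarithm every three layers.

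**Theorem 3.** *Fix $d\ge2$ and $p_0>0$. For all sufficiently large $n$, all $p\in[p_0,1]$, and all $L\ge2$,*
$$\frac{(cn)^{dL}}{\lambda^{d(L-2)}}\le M_d(n,L,p)\le\frac{(Cn)^{dL}}{\lambda^{\lfloor L/3\rfloor}}.$$

*Proof.* The lower bound is Proposition 1. Each layer multiplies the number of regions by at most $Cn^d$, which settles the upper bound when $q<n^{-\delta}$. Otherwise, we take $s$ from (6).

*General position.* For each mask, choose a point in every region. Lower the biases of layer $l$ by $\varepsilon^{L+1-l}$. For small $\varepsilon$, this preserves the active neurons at all chosen points and makes every preactivation there nonzero. A further small perturbation of the biases therefore loses no regions for any mask.

For a fixed mask and a fixed set of active neurons, the preactivations are affine functions of the input. Their linear parts do not depend on the biases, and their constant terms are an invertible triangular function of the biases. We may thus assume that any of these affine functions with a common zero have independent linear parts. All arrangements below are then simple, so an edge belongs to at most $2^{d-1}$ cells.

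*Reduction to three layers.* Fix the masks up to some layer and a region of the layers before it. Extend the preactivations of that layer affinely from the region to all of $\mathbb R^d$, and renumber this layer and the next two as $1,2,3$. It suffices to show that these three layers define at most $Cn^{3d}/s$ regions in expectation.

We work inside a cube in general position that meets the interiors of all these regions for all masks. Layer $1$ divides the cube into polytopes that we call *cells*, and layer $2$ divides the cells into *subcells*. There are at most $Cn^d$ cells, with at most $Cn^d$ facets in total, and at most $Cn^{2d}$ subcells.

*Few neurons are firm.* Take a cutting for the hyperplanes of layer $1$ with $k=s-1$. A cell that meets the interior of a simplex without being contained in it crosses one of its facets. At most $Cs^{d-1}$ cells do so for each simplex. Hence, at most $Cn^d/s$ cells are not contained in a simplex, and for these we set $D_v=\emptyset$ for every neuron $v$ of layer $2$.

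For a cell contained in a simplex $\Delta$, let $D_v$ consist of the negative connections into $v$ from neurons whose hyperplanes meet the interior of $\Delta$. Then $|D_v|\le s-1$, and $g_v^{D_v}$ is convex on $\Delta$.

Call $v$ *firm on a cell* if $g_v$ takes both signs there and $g_v^{D_v}$ is not positive on the whole cell. If that cell lies in $\Delta$, it has an edge with $g_v^{D_v}>0$ at one end and $g_v^{D_v}\le0$ at the other. The edges of the cells in $\Delta$ lie on at most $Cs^{d-1}$ lines, and by convexity each line carries at most two such edges. Summing over the simplices, $v$ is firm on at most $Cn^d/s$ cells. If $F(\Omega)$ is the number of neurons that are firm on the cell $\Omega$, we conclude that
$$\sum_\Omega F(\Omega)\le Cn^{d+1}/s.\tag{9}$$

*Few subcells are crossed.* Fix a neuron $z$ of layer $3$, and say that it *crosses* a subcell if $g_z$ takes both signs there. At most $Cn^{2d-1}$ subcells touch the boundary of their cell, since each facet of a cell accounts for at most $Cn^{d-1}$ of them. Any other subcell crossed by $z$ has an edge on which $z$ has a kink. That edge lies on a segment $J$ obtained by intersecting its cell $\Omega$ with the zero sets of $d-1$ neurons of layer $2$.

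Fix $\Omega$ and these $d-1$ neurons, and condition on their masks, which determines $J$. Every neuron of layer $2$ with a firm kink on $J$ is firm on $\Omega$. By Lemma 4, the expected number of kinks on $J$ exposed to $z$ is at most $\mathbb E\,F(\Omega)+Cn^{1-\delta}$. By Lemma 3, the expected number of kinks of $z$ on the subsegments of $J$ is then at most $2\,\mathbb E\,F(\Omega)+Cn^{1-\delta}$.

We remove the conditioning and sum over all choices. By (9), the expected number of subcells crossed by $z$ is at most
$$Cn^{2d-1}+Cn^{d-1}\big(n^{d+1}/s+n^{d+1-\delta}\big)\le Cn^{2d}/s.$$
Finally, a subcell crossed by $k$ neurons is divided into at most $1+Ckn^{d-1}$ parts. Summing over the subcells and the $n$ choices of $z$ gives $Cn^{3d}/s$. ∎

Note that $\lambda$ is bounded exactly when $1-p\le n^{-\Omega(1)}$. For fixed $d$, fixed $L\ge3$, and $p\ge p_0$, Theorems 2 and 3 show that this condition is necessary and sufficient for $M_d(n,L,p)=\Theta(n^{dL})$.

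## 6 Recovering Linear Regions with Fine-Tuning

If the mask is known, a neuron that has lost an inhibitory connection can ignore the matching excitatory one. That removes the need for redundancy.

**Theorem 4.** *Let $d,L\ge1$, $n\ge2d$, and $p\in(0,1]$. With probability at least $1-nL\exp(-p^4n/(32d))$ over the mask, the remaining parameters can be chosen so that*
$$R\ge\Big(\frac{p^4n}{8d}\Big)^{dL}.$$

*Proof.* We assign $\lfloor n/(2d)\rfloor\ge n/(4d)$ numbered pairs of neurons in each layer to each input, and we treat the inputs separately. Layer $0$ has the single pair $(1,x)$. A pair is a *child* of a pair in the previous layer if all four connections between them survive. We give weight zero to all other connections, and we use no biases after layer $1$.

By Chernoff's bound, every pair before layer $L$ has at least $p^4n/(8d)$ children with the stated probability. It suffices to obtain a distinct region for each path of pairs from layer $0$ to layer $L$.

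Consider a path from layer $l$ to layer $L$. We say that a vector of outputs of layer $l$ *follows* the path if, in each later layer:

- both neurons on the path have positive preactivation; and
- all higher-numbered children of the preceding pair on the path have negative preactivations.

This condition is open and invariant under positive scaling. By backward induction on $l$, we choose the weights after layer $l$ so that each such path is followed by a vector that is positive on its first pair and zero elsewhere. There is nothing to prove for $l=L$.

For the step from $l$ to $l-1$, let each pair of layer $l-1$, with outputs $(N,P)$, contribute
$$\beta^i(P-2iN)\quad\text{and}\quad\alpha\beta^i\big(P-(2i+1)N\big)$$
to the two neurons of its child numbered $i$. Suppose that only one pair is nonzero, with $(N,P)=(1,t)$.

As $t$ ranges over $(2i+1,2i+2)$, both neurons of child $i$ are active, and the higher children have negative preactivations. The ratio of the second output of child $i$ to the first takes every value in $(0,\alpha/2)$. For large $\alpha$, this range includes the finitely many ratios required by the induction hypothesis. For large $\beta$, the lower children are then negligible relative to child $i$, and openness completes the step.

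At layer $0$, each path is thus followed by an open set of inputs. Where two paths first differ, the higher of their two pairs is active for one path and inactive for the other. Hence, different paths give different regions. ∎

## 7 Conclusion

We studied how many linear regions can remain when the weights are fixed before a network is randomly pruned. First, we showed that having very many regions does not require exact cancellations, since a sawtooth on a logarithmic scale tolerates both pruning and large relative errors. Second, we proved that the redundancy in that construction is necessary for one input: at constant density, the best possible loss is a factor $\Theta(\log n)$ for each layer beyond the second. Third, we showed that choosing the weights after pruning recovers that factor.

Three questions remain open. For $d\ge2$, we have not determined the exact power of the logarithm. For densities tending to zero, we do not know whether the factor $p^2$ that follows from Theorem 1 is necessary. Finally, the weights in Section 3 range over a factor of up to $\exp(O(n^2\log n))$ for fixed $\Gamma$, and we do not know how many regions can survive when that range is moderate.
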